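\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\title{Receptive Fields and Zero Padding Lead to U-Shaped Test Risk\\ in the ReLU Convolutional Neural Tangent Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nichani, Radhakrishnan and Uhler observed that the test risk of interpolating convolutional networks falls and then rises with depth. Their theory concerns linear networks, and they asked for a closed form for the risk and for an extension to the nonlinear convolutional neural tangent kernel (CNTK). We give both for the ReLU CNTK on uniformly random binary $p\times p$ images, as $p\to\infty$. When the target is a correlation between pixels at distance $\ell$, we compute the limiting risk as a function of depth, for zero or circular padding and for pooling or flattening, and prove that it is U-shaped. Without boundary effects the optimal depth is about $0.19\,\ell^2$. With zero padding we find a second mechanism. A sharp front moves in from the border and destroys the translation invariance supplied by pooling. It reaches the center at depth $D_c=\frac{3}{32}p^2/\log p$, and beyond $2D_c$ pooling is equivalent to flattening. With as many samples as pixels, the limiting risk at large depth $D$ is $1-(1-\sqrt{D/D_c})_+^2$ for every normalized local translation invariant target.
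\end{abstract}

\section{Introduction}

Making an interpolating network wider tends to lower its test risk. Nichani, Radhakrishnan and Uhler \cite{NRU} found that depth behaves differently. In their experiments with ResNets and with the ReLU CNTK \cite{Arora}, the risk is U-shaped: it decreases up to a critical depth and increases afterwards.

To explain this, they wrote the \emph{linear} CNTK as $x^T\Theta_Dx'$ and studied the feature transformation $\Theta_D$. With zero padding and pooling it passes from the all-ones matrix to a diagonal matrix, and they argued that the best depth is the one that aggregates pixels on the scale of the target. They left two problems open: to find the risk in closed form as dimension and sample size grow, and to treat the nonlinear CNTK.

We solve these problems for ReLU networks on uniformly random binary images, a standard model for exact results on convolutional kernels \cite{MM}. Depth, image size and sample size all grow together. Our contributions are the following.
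\begin{enumerate}
\item We determine how zero padding acts on the feature transformation of the ReLU CNTK (Theorem \ref{thm:front}). Pooling shares a feature between distant positions only while both lie inside a square, which shrinks to a point at depth $D_c=\frac{3}{32}p^2/\log p$. The effect is nonlinear: at this depth the linear CNTK has not yet changed in the interior of the image.
\item We express the test risk of the interpolating predictor through the feature transformation, for every target of degree at most $\log^2p$ and every depth above a power of $\log p$ (Theorem \ref{thm:risk}).
\item For a correlation at distance $\ell$ we obtain the risk in closed form for all four architectures of \cite{NRU}, and prove that it is U-shaped (Theorem \ref{thm:U} and Proposition \ref{prop:U}). For local targets we show that zero padding limits the useful depth to order $p^2/\log p$, while circular padding allows depths close to the sample size (Theorem \ref{thm:local}).
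\end{enumerate}

\section{Related Work}

\noindent\textbf{Infinite-Depth Kernels.} The large depth behavior of the neural tangent kernel \cite{Jacot}, and of the CNTK with circular padding, is studied in \cite{XPS,Hayou} for fixed inputs. Two facts from this literature underlie our analysis: in a fully connected ReLU network, angles decay like $3\pi/d$ in layer $d$, and the normalized kernel of two distinct inputs tends to $1/4$. For a fixed sample the classifier then degenerates to a majority vote \cite{RBU}. These results explain why very deep networks fail, but they do not locate the optimal depth.\\

\noindent\textbf{Risk of Convolutional Kernels.} The closest results are the sharp risk asymptotics of Misiakiewicz and Mei \cite{MM}, for one cyclic convolutional layer on the hypercube, and of Xiao \cite{Xiao}, for a fixed number of layers with non-overlapping patches. See also \cite{Bietti,Cagnetta}. Depth does not grow with the sample size in these works. The principle that the high degree part of a kernel acts as a ridge penalty is due to \cite{LR,MMM}, and \cite{Haas} designs activations to exploit it. Theorem \ref{thm:risk} follows this principle, with the separation of degrees produced by depth.\\

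\noindent\textbf{Padding and Receptive Fields.} With circular padding, pooling is equivalent to augmenting the data by all translations \cite{Li}. Zero padding is known empirically to reveal absolute position \cite{Kayhan}. The effective receptive field grows like $\sqrt D$ \cite{Luo}, which suggests the scale $D\asymp\ell^2$. We know of no earlier proof of a U-shaped risk curve for the nonlinear CNTK, and of no earlier description of the front.

\section{The Role of Depth in ReLU Convolutional Networks}

We first describe the feature transformation, then relate it to the risk, and finally compute the risk curves. The proofs are in Appendix \ref{app}.

All limits are taken as $p\to\infty$. The other parameters may vary with $p$ in any way that respects the stated conditions. A quantity is \emph{negligible} if it is $O(p^{-k})$ for every $k$. Throughout,
\[
J=\lceil\log^2p\rceil,\qquad h=\lceil\log^{10}p\rceil,\qquad D_0=h^3 .
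\]

\subsection{ReLU CNTK Analysis}

Images are vectors $x\in\{\pm1\}^V$ with $V=[p]^2$. The network has $D$ convolutional ReLU layers with $3\times3$ filters, stride one and no biases. They are followed by flattening or global average pooling and a linear readout. All layers are trained. Let $\mathcal N=\{-1,0,1\}^2$, and for $u,v\in V$ put
\[
(\mathcal AX)(u,v)=\frac19\sum_{s\in\mathcal N}X(u+s,v+s),\qquad q_0(u)=1,\qquad q_d(u)=\frac19\sum_{s\in\mathcal N}q_{d-1}(u+s).
\]
With \emph{zero padding}, terms with an index outside $V$ are zero. With \emph{circular padding}, indices are read modulo $p$. Let $Q_d(u,v)=\sqrt{q_d(u)q_d(v)}$ and $\kappa(r)=\frac1\pi\big(\sqrt{1-r^2}+(\pi-\arccos r)r\big)$. The CNTK recursion \cite{Arora} starts from $\Sigma_0(u,v)=\Gamma_0(u,v)=x_uy_v$ and reads, entry by entry,
\begin{equation}\label{eq:rec}
r_d=\frac{\mathcal A\Sigma_{d-1}}{Q_d},\qquad \Sigma_d=Q_d\,\kappa(r_d),\qquad \Gamma_d=\Sigma_d+\kappa'(r_d)\,\mathcal A\Gamma_{d-1}.
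\end{equation}
Up to scalar factors, the two kernels are
\[
K_{flat}(x,y)=\sum_u\Gamma_D(u,u),\qquad K_{pool}(x,y)=\sum_{u,v}\Gamma_D(u,v).
\]
We write $Z_D=K_{flat}(x,x)=(D+1)\sum_uq_D(u)$.

Both kernels are linear in the orthonormal features $\chi_S(x)=\prod_{u\in S}x_u$:
\[
K(x,y)=\sum_{S,S'\subset V}\Theta_D(S,S')\,\chi_S(x)\chi_{S'}(y).
\]
Following \cite{NRU}, we call the positive semi-definite matrix $\Theta_D$ the \emph{feature transformation}. For flattening it is diagonal. For pooling it links only sets that are translates of each other. We study the blocks formed by the translates of two kinds of pattern, each with its own scale $M$.
\begin{itemize}
\item A \emph{local pattern} is a nonempty set that does not depend on $p$. Here $M=1$.
\item A \emph{pair} is a set $\{0,\bm\ell\}$, where the Euclidean length $\ell$ of $\bm\ell\in\mathbb Z^2$ satisfies $3D_0\le\ell=o(p)$. Here $L=\frac38\ell^2$ and $M=L^{-2}\min\{1,(D/L)^2\}$.
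\end{itemize}

\noindent\textbf{Circular padding.} For pooling, all entries of the block of a pattern are equal. We call their common value $\mu_D$. For flattening the block is $\mu_DI$. Define
\[
F(t)=\frac1t\int_0^t\left(\frac1{s^3}+\frac2{t^3}\right)e^{-1/s}\,ds .
\]

\begin{prop}\label{prop:bulk}
Let $D\ge D_0$. For a local pattern, $\mu_D$ is bounded below by a positive constant. There is an absolute constant $c_0>0$ such that, for a pair,
\[
\frac{4L^3\mu_D}{3D}=c_0F(D/L)+o(1).
\]
\end{prop}

\noindent\textbf{Zero padding.} For $i\in[p]$ let $\dist(i)=\min\{i,p+1-i\}$. For a pixel or a set of pixels, $\dist$ is the minimum of this quantity over all coordinates. Define
\[
\rho_D=\sqrt{\tfrac83D\log p},\qquad D_c=\frac{3p^2}{32\log p},\qquad \omega_D=\Big(1-\sqrt{D/D_c}\Big)_+^2 .
\]
Thus $\omega_D$ is asymptotically the fraction of pixels at distance at least $\rho_D$ from the border.

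\begin{theorem}\label{thm:front}
Consider zero padding with pooling, and fix $\epsilon\in(0,1)$. In (a)--(c), let $D_0\le D\le3D_c$ and let $S,S+m\subset V$ be translates of a local pattern or of a pair. The estimates are uniform in these translates.
\begin{enumerate}[(a)]
\item We have $|\Theta_D(S,S+m)|\le Ch^{10}M$. If $\dist(S),\dist(S+m)>3h$, the bound improves to $CM$. Also $\mu_D\le CM$.
\item If $\dist(S),\dist(S+m)\ge\rho_D+\epsilon p$, then $\Theta_D(S,S+m)=\mu_D+o(M)$. For $m=0$ it suffices that $\dist(S)\ge\epsilon p$.
\item If $\dist(S)\le\rho_D-\epsilon p$ and $|m_1|,|m_2|\ge p^{1-\epsilon/4}$, then $|\Theta_D(S,S+m)|\le p^{-c}M$ for large $p$, where $c=c(\epsilon)>0$.
\item For every $D\ge(2+\epsilon)D_c$, the function $(K_{pool}-K_{flat})/Z_D$ is constant up to a negligible error, uniformly over all pairs of images.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remarks.} Part (d) is a nonlinear, finite depth counterpart of the result of \cite{NRU} that zero padded pooling and flattening have the same limit. In their linear model, $\Theta_D(u,v)$ is proportional to the probability that two parallel random walks from $u$ and $v$ stay in $V$ for $D$ steps. In the interior this is $1-o(1)$ for all $D=o(p^2)$.

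The following heuristic explains why the ReLU network reacts sooner. Padding lowers the variance at distance $r$ from the border by about $e^{-3r^2/(4D)}$. Two units that see different variance gradients weight their patches differently. In each layer they lose an amount $k$ of correlation, of the order of the squared difference of the gradients. The ReLU repairs a correlation deficit $e$ only at rate $e^{3/2}$. An angle $k^{1/3}$ therefore persists, and it erases the input within about $k^{-1/3}$ layers. For $D$ near $p^2$ the threshold is $k=p^{-6}$. This corresponds to a variance deficit of only $p^{-2}$, that is, to $r=\rho_D$.

\subsection{Over-parameterized Regression with the Deep CNTK}

Let $x_1,\dots,x_n$ be independent uniform images and let $Y_i=f(x_i)+\varepsilon_i$. The noise is i.i.d., independent of the images, with mean zero and fixed variance $\sigma^2$. The target $f=\sum_S\beta_S\chi_S$ satisfies $\|\beta\|=1$. The ridgeless predictor and its excess risk are
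\[
\hat f(x)=K(x,X)K(X,X)^{+}Y,\qquad \Risk=\E_x\big(\hat f(x)-f(x)\big)^2 .
\]
The zero predictor has risk $1$. We write $o_P(1)$ for a term that tends to zero in probability over the training set.

\begin{theorem}\label{thm:risk}
Consider either padding and either readout. Let $D\ge D_0$ and $D_0\le n\le p^{10}$, and let $f$ have degree at most $J$. Then $\hat f$ interpolates the training set with probability tending to one, and
\[
\Risk=\Big\|\Big(I+\frac{4n}{3Z_D}\Theta_D\Big)^{-1}\beta\Big\|^2+o_P(1).
\]
\end{theorem}

The noise level does not appear in the limit. The entire dependence on depth comes from the bias.

\subsection{The Test Risk as a Function of Depth}

For a pattern $S$, let $f_S$ be the sum of $\chi_{S'}$ over the translates $S'\subset V$ of $S$, scaled to unit norm. For a pair, $f_S$ is the empirical autocorrelation of the image at lag $\bm\ell$.

\begin{theorem}\label{thm:U}
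Let $f=f_S$ for a pair $S$. For pooling put $\bar n=n/L^3$. For flattening put $\bar n=n/(p^2L^3)$ and assume $\ell\le p^{0.9}$. Suppose that $n\ge D_0$ and $\bar n=O(1)$. Then for all $D\ge D_0$,
\[
\Risk=\Risk^*(D)+o_P(1),\qquad \Risk^*(D)=1-\omega+\frac{\omega}{\big(1+c_0\,\bar n\,\omega\,F(D/L)\big)^2},
\]
where $\omega=\omega_D$ for zero padding with pooling, and $\omega=1$ for the other three architectures. For $D<D_0$ we have $\Risk\ge1$.
\end{theorem}

\begin{prop}\label{prop:U}
The function $F$ has a unique maximizer $t_0$. For all $\bar n,L,D_c>0$, the curve $\Risk^*$ tends to $1$ as $D\to0$ and as $D\to\infty$, and it is U-shaped:
\begin{enumerate}[(a)]
\item If $\omega=1$, it strictly decreases on $(0,t_0L]$ and strictly increases on $[t_0L,\infty)$.
\item If $\omega=\omega_D$, there is $D^*<\min\{t_0L,D_c\}$ such that it strictly decreases on $(0,D^*]$, strictly increases on $[D^*,D_c]$, and equals $1$ afterwards.
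\end{enumerate}
\end{prop}

Numerically $t_0\approx0.507$. The optimal depth in case (a) is thus about $0.19\,\ell^2$, for every $\bar n$ and every noise level. The falling branch arises because information from the two pixels must meet by diffusion. The rising branch has two causes. One is the implicit ridge in Theorem \ref{thm:risk}, which grows linearly with depth. The other is the front. They act on the same scale when $\ell\asymp p/\sqrt{\log p}$. Our last result isolates the second.

\begin{theorem}\label{thm:local}
Let $f=\sum_Sw_Sf_S$, where the sum is over finitely many local patterns, no two of which are translates, and the $w_S$ are fixed with $\sum_S w_S^2=1$. Consider pooling, with $D\ge D_0$ and $p^2\le n\le p^{4-\epsilon}$ for a fixed $\epsilon>0$.
\begin{enumerate}[(a)]
\item With circular padding, $\Risk=o_P(1)$ whenever $D=o(n)$.
\item With zero padding, $\Risk\le1-\omega_D+o_P(1)$. If $D\ge3D_c$, then $\Risk=1+o_P(1)$.
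\item With zero padding and $n=p^{2+o(1)}$, we have $\Risk=1-\omega_D+o_P(1)$.
\end{enumerate}
\end{theorem}

\section{Discussion}

We proved that the ReLU CNTK has a U-shaped risk curve for pair correlations, and we located its minimum. The results support both explanations proposed in \cite{NRU}: the best depth matches the spatial scale of the target, and zero padding eventually makes the feature transformation diagonal. The nonlinearity adds an implicit ridge, and it turns the gradual influence of the border into a sharp front.

The results have limits. They concern infinite width, they hold in probability, and exact monotonicity is proved for the limiting curve only. The powers of $\log p$ are far from practical. We also use that all pixels have the same magnitude. Otherwise the image itself creates variance gradients, and the mechanism of Theorem \ref{thm:front} may act in the interior as well. This case, and targets with several spatial scales, are natural next steps.

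\begin{thebibliography}{99}
\bibitem{Arora} S. Arora, S. Du, W. Hu, Z. Li, R. Salakhutdinov, and R. Wang. On exact computation with an infinitely wide neural net. In \emph{NeurIPS}, 2019.
\bibitem{Bietti} A. Bietti. Approximation and learning with deep convolutional models: a kernel perspective. arXiv:2102.10032.
\bibitem{Cagnetta} F. Cagnetta, A. Favero, and M. Wyart. What can be learnt with wide convolutional neural networks? arXiv:2208.01003.
\bibitem{Haas} M. Haas, D. Holzm\"uller, U. von Luxburg, and I. Steinwart. Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. In \emph{NeurIPS}, 2023.
\bibitem{Hayou} S. Hayou, A. Doucet, and J. Rousseau. Exact convergence rates of the neural tangent kernel in the large depth limit. arXiv:1905.13654.
\bibitem{HK} R. van der Hofstad and M. Keane. An elementary proof of the hitting time theorem. \emph{Amer. Math. Monthly}, 115, 2008.
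\bibitem{Jacot} A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. In \emph{NeurIPS}, 2018.
\bibitem{Kayhan} O. Kayhan and J. van Gemert. On translation invariance in CNNs: Convolutional layers can exploit absolute spatial location. In \emph{CVPR}, 2020.
\bibitem{Keller} J. Keller. On solutions of $\Delta u=f(u)$. \emph{Comm. Pure Appl. Math.}, 10, 1957.
\bibitem{LL} G. Lawler and V. Limic. \emph{Random Walk: A Modern Introduction}. Cambridge University Press, 2010.
\bibitem{Li} Z. Li, R. Wang, D. Yu, S. Du, W. Hu, R. Salakhutdinov, and S. Arora. Enhanced convolutional neural tangent kernels. arXiv:1911.00809.
\bibitem{LR} T. Liang and A. Rakhlin. Just interpolate: Kernel ``ridgeless'' regression can generalize. \emph{Ann. Statist.}, 48, 2020.
\bibitem{Luo} W. Luo, Y. Li, R. Urtasun, and R. Zemel. Understanding the effective receptive field in deep convolutional neural networks. In \emph{NeurIPS}, 2016.
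\bibitem{MMM} S. Mei, T. Misiakiewicz, and A. Montanari. Generalization error of random feature and kernel methods: Hypercontractivity and kernel matrix concentration. \emph{Appl. Comput. Harmon. Anal.}, 59, 2022.
\bibitem{MM} T. Misiakiewicz and S. Mei. Learning with convolution and pooling operations in kernel methods. arXiv:2111.08308.
\bibitem{NRU} E. Nichani, A. Radhakrishnan, and C. Uhler. Increasing depth leads to U-shaped test risk in over-parameterized convolutional networks. arXiv:2010.09610.
\bibitem{OD} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{Osserman} R. Osserman. On the inequality $\Delta u\ge f(u)$. \emph{Pacific J. Math.}, 7, 1957.
\bibitem{RBU} A. Radhakrishnan, M. Belkin, and C. Uhler. Wide and deep neural networks achieve optimality for classification. arXiv:2204.14126.
\bibitem{Tropp} J. Tropp. The expected norm of a sum of independent random matrices: An elementary approach. arXiv:1506.04711.
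\bibitem{Xiao} L. Xiao. Eigenspace restructuring: a principle of space and frequency in neural networks. arXiv:2112.05611.
\bibitem{XPS} L. Xiao, J. Pennington, and S. Schoenholz. Disentangling trainability and generalization in deep neural networks. In \emph{ICML}, 2020.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

\subsection{Notation and Random Walk Estimates}

Constants $c,C>0$ may depend on $\epsilon$, $\sigma$ and the local patterns, and $p$ is large. Distances between pixels are measured in the maximum norm.

As in the linear case \cite{NRU}, the recursion \eqref{eq:rec} acts separately on each diagonal $v=u+m$. Fix $m$ and let $V_m=\{u\in V:u+m\in V\}$, which is all of $V$ for circular padding. Write $\Sigma_d(u)$ for $\Sigma_d(u,u+m)$, and likewise for $\Gamma_d,Q_d,r_d$. Then $\mathcal A$ becomes the symmetric transition matrix $T$ of the walk with uniform steps in $\mathcal N$, killed on leaving $V_m$. The input is $z_u=x_uy_{u+m}$. Put
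\[
H_m(z)=\sum_{u\in V_m}\Gamma_D(u).
\]
Then $K_{flat}=H_0$ and $K_{pool}=\sum_mH_m$. The Fourier coefficient $\hat H_m(S)=\E[H_m(z)\chi_S(z)]$ is the contribution of the offset $m$ to $\Theta_D(S,S+m)$.

Let $\pi_d(u,s)=q_{d-1}(u+s)/(9q_d(u))$, a probability vector on $\mathcal N$, and let
\begin{gather*}
P_d(u,u+s)=\frac{Q_{d-1}(u+s)}{9Q_d(u)}=\sqrt{\pi_d(u,s)\pi_d(u+m,s)},\\
k_d(u)=1-P_d\one(u)=\frac12\sum_s\Big(\sqrt{\pi_d(u,s)}-\sqrt{\pi_d(u+m,s)}\Big)^2 .
\end{gather*}
In particular $TQ_{d-1}\le Q_d$. The matrices $P_d$ define a \emph{backward chain}, which moves down through the layers and is killed with probability $k_d$. There is no killing if $m=0$ or if the padding is circular. A path from $u$ in layer $d$ to $v$ in layer $j$ has probability $9^{j-d}Q_j(v)/Q_d(u)$.

Put $e_d=1-r_d$, $\theta_d=\arccos r_d$, $\alpha_d=\kappa'(r_d)=1-\theta_d/\pi$, $\eta_d=1-\Sigma_d/Q_d$ and $\gamma_d=\Gamma_d/Q_d$. With $\phi(e)=1-\kappa(1-e)$, the recursion becomes
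\begin{equation}\label{eq:norm}
e_d=k_d+P_d\eta_{d-1},\qquad \eta_d=\phi(e_d),\qquad \gamma_d=1-\eta_d+\alpha_dP_d\gamma_{d-1}.
\end{equation}
Hence $|\gamma_d|\le d+1$ and $|H_m|\le Z_D$. Also $r_d\ge0$ for $d\ge2$. Extend $\phi$ by $1$ on $[2,\infty)$. It is nondecreasing, concave and subadditive. Since $\phi'(e)=1-\arccos(1-e)/\pi$,
\begin{equation}\label{eq:phi}
e(1-\sqrt e)\le\phi(e)\le e(1-c\sqrt e)\qquad(0\le e\le2).
\end{equation}

Let $X_d$ be the walk on $\mathbb Z$ with uniform steps in $\{-1,0,1\}$. From $(1+2\cosh\lambda)/3\le e^{\lambda^2/3}$ and Doob's inequality,
\begin{equation}\label{eq:tail}
\Pr\Big(\max_{j\le d}X_j\ge r\Big)\le e^{-3r^2/(4d)} .
\end{equation}
We use two classical facts. First, $\Pr(X_d=i)\le C/\sqrt d$ for all $i$, and $\Pr(X_d=i)\sim\sqrt{3/(4\pi d)}\,e^{-3i^2/(4d)}$ uniformly for $|i|=o(d^{2/3})$ \cite[Chapter 2]{LL}. Second, the walk first hits $i>0$ at time $d$ with probability $\frac id\Pr(X_d=i)$ \cite{HK}.

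With zero padding, $q_d(u)=q_d(u_1)q_d(u_2)$, where $q_d(i)$ is the probability that the walk from $i$ stays in $[p]$ for $d$ steps. Since $q_{d+1}\le q_d$, the function $q_d$ is concave on $\{0,\dots,p+1\}$. Let $\zeta_d(i)=1-q_{d+1}(i)/q_d(i)\ge 0$.

\begin{lemma}\label{lem:walk}
With zero padding the following hold. Part (b) also holds with circular padding.
\begin{enumerate}[(a)]
\item For $1\le d\le p^2/25$, we have $q_d(i)\asymp\min\{1,\dist(i)/\sqrt d\}$.
\item If $j\in\{d,d-h\}$ and $j\ge d/2$, then $T^j(u,v)\le CQ_d(u)/\min\{d,p^2\}$.
\item If $d\asymp p^2/\log p$ and $d\le p^2/\log p$, then $\zeta_d(i)\ge cd^{-1}e^{-3\dist(i)^2/(4d)}$. Moreover, $\min_i\zeta_d(i)$ is nondecreasing over all $d\ge0$.
\item $k_{d+1}(u)\ge c\big(\sum_i\zeta_d(i)\big)^2$, where the sum is over $\min\{u_1,u_1+m_1\}<i\le\max\{u_1,u_1+m_1\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry take $i\le(p+1)/2$ in (a) and (c).

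(a) Reflection gives $q_d(i)\le\Pr(-i\le X_d<i)\le Ci/\sqrt d$. By \eqref{eq:tail}, $q_d(i)\ge\frac12$ when $i\ge2\sqrt d$. Concavity gives the lower bound for smaller $i$.

(b) For $d\le p^2/25$, split the path in the middle. As $T^i\one\le Q_i$, we get $T^j(u,v)\le CQ_{\lceil j/2\rceil}(u)/d$, and $Q_{\lceil j/2\rceil}\le CQ_d$ by (a). On the torus $Q_d=1$, and $T^j(u,v)\le C/d$ is the standard bound. For larger $d$, multiply repeatedly by $T$ and use $TQ_{d-1}\le Q_d$.

(c) Let $g(i)=\frac i{d+1}\Pr(X_{d+1}=i)$. The walk from $i$ first hits $0$ at time $d+1$ with probability $g(i)$. Those paths that visit $p+1$ earlier have probability at most $g(2p+2-i)$, by reflecting their initial segments. Since $(2p+2-i)^2-i^2\ge2p^2$, the local limit theorem gives $g(2p+2-i)\le Cp^{-1/2}g(i)$. So $q_d(i)-q_{d+1}(i)\ge g(i)/2$. Divide by $q_d(i)\le Ci/\sqrt d$. For the second claim, note that a pointwise inequality $q_{d+1}\le(1-\zeta)q_d$ is preserved by one step of the walk.

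(d) Let $t(i)=q_d(i+1)/q_d(i)$. The recursion for $q$ gives $1/t(i-1)+t(i)=2-3\zeta_d(i)$ for $2\le i\le p$. Since $t+1/t\ge2$, we obtain $t(i-1)-t(i)\ge3\zeta_d(i)$. Now $t(u_1)=\pi_{d+1}(u,(1,0))/\pi_{d+1}(u,0)$, and the denominator is at least $1/9$. Hence $|t(u_1)-t(u_1+m_1)|\le C\sqrt{k_{d+1}(u)}$.
\end{proof}

\subsection{Angle Estimates}

Let $j_0=\lceil\log^7p\rceil$, $j_1=\lceil\log^9p\rceil$ and $\delta_d=(j_1+\log d)/d$. For $j\ge h$ we have $\sum_{d\ge j}\delta_d/d=O(\delta_j)=o(1)$. Put $y_d=1-P_d\cdots P_1\one_{\{z=1\}}$, and call $z$ \emph{good} if $y_{j_0}\ge1/(4J)$ everywhere.

\begin{lemma}\label{lem:good}
If the $z_u$ are i.i.d.\ with $\Pr(z_u=-1)\ge1/(2J)$, then $z$ is good except with negligible probability. For good $z$ and $d>h$, we have $\theta_d\ge\frac{3\pi}d(1-C\delta_d)$ everywhere. If in addition there is no killing, then
\[
\theta_d=\frac{3\pi}d\big(1+O(\delta_d)\big),\qquad \gamma_d=\frac d4+O(h+\log d).
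\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:walk}(b), the entries of $P_{j_0}\cdots P_1$ are at most $C/j_0$, and its rows sum to at most one. Hoeffding's inequality bounds the probability that $z$ is not good by $p^2e^{-cj_0/J^2}$.

Define $\bar e_1=2$ and $\bar e_{d+1}=\phi(\bar e_d)$. The angles $\bar\theta_d=\arccos(1-\bar e_d)$ decrease to zero. They satisfy $\cos\bar\theta_{d+1}=\cos\bar\theta_d+(\sin\bar\theta_d-\bar\theta_d\cos\bar\theta_d)/\pi$. Hence $1/\bar\theta_{d+1}=1/\bar\theta_d+1/(3\pi)+O(\bar\theta_d)$, and $1/\bar\theta_d=d/(3\pi)+O(\log d)$.

Let $c_d=j_0^{-2}(1-1/j_0)^d$. We claim that $\eta_d\ge c_dy_d$. This holds for $d=0$. If it holds for $d-1$, then $e_d\ge c_{d-1}(k_d+P_dy_{d-1})=c_{d-1}y_d$, and \eqref{eq:phi} gives the claim for $d$. For good $z$ it follows that $e_{j_0+1}\ge c/(j_0^2J)\ge\bar e_{j_1}$. Since $e_{d+1}\ge\min_u\phi(e_d(u))$, we get $e_d\ge\bar e_{d+j_1}$ for $d>j_0$. Without killing we also have $e_d\le\bar e_d$. This proves the statements on $\theta_d$.

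Unrolling \eqref{eq:norm} along the backward chain $\xi$ started at $\xi_d=u$ gives
\begin{equation}\label{eq:unroll}
\gamma_d(u)=\sum_{j=h+1}^d\E\Big[(1-\eta_j(\xi_j))\prod_{i=j+1}^d\alpha_i(\xi_i)\Big]+O(h),
\end{equation}
where killed paths contribute zero. Without killing, the bracket equals $(j/d)^3(1+O(\delta_j))$. Summing over $j$ finishes the proof.
\end{proof}

For $D=o(p^2)$, call a site \emph{regular} if at that site, for all $h<d\le D$,
\[
Q_d=1-o(1),\qquad \theta_d=\frac{3\pi}d\big(1+O(\delta_d+d^2p^{-4})\big),\qquad P_d\gamma_{d-1}=\frac d4+o(d)+O(h).
\]
The error terms are understood to be uniform. For good $z$, Lemma \ref{lem:good} shows that every site of the torus is regular. With zero padding and $m=0$, so is every site with $\dist(u)\ge\epsilon p/2$.

\begin{lemma}\label{lem:inner}
Consider zero padding, $D\le3D_c$ and good $z$. Every site $u$ with $\dist(u),\dist(u+m)\ge\rho_D+\frac34\epsilon p$ is regular.
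\end{lemma}

\begin{proof}
By \eqref{eq:tail}, $1-q_d(i)\le2p^{-2-c}$ whenever $d\le D$ and $\dist(i)\ge\rho_D+\epsilon p/8$. Let $U$ be the rectangle of sites with $\dist(u),\dist(u+m)\ge\rho_D+\epsilon p/4$. By concavity, the increments of $q_d$ at and next to these positions are $o(p^{-3})$. So on $U$ we have $P_d(u,u+s)\le\frac19(1+p^{-3})$ and $k_d\le p^{-6}$.

We shield $U$ from the outside with a barrier of Keller--Osserman type \cite{Keller,Osserman}. Let $\psi(j)=2(1+j/\Lambda)^{-4}$ with $\Lambda\ge1$. For $j\ge1$, the mean $\bar\psi(j)$ of $\psi(j-1),\psi(j),\psi(j+1)$ lies between $\psi(j)$ and $\psi(j)(1+C(j+\Lambda)^{-2})$. By \eqref{eq:phi},
\[
\phi(\bar\psi(j))\le\psi(j)\big(1+C(j+\Lambda)^{-2}\big)\big(1-c\Lambda^2(j+\Lambda)^{-2}\big).
\]
Fix a large constant $\Lambda$. Then $(1+p^{-3})\phi(\bar\psi(j))\le\psi(j)$ for $1\le j\le p$.

Let $\Psi(u)$ be the sum of $\psi(j)$ over the four distances $j$ from $u$ to the lattice lines just outside $U$. Subadditivity and concavity give $P_d\phi(\Psi)\le\Psi$ on $U$. We claim that
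\[
e_d\le\bar e_d+\Psi+dp^{-6}
\]
on $U$ and at the sites adjacent to it. At adjacent sites $\Psi\ge2$, so there is nothing to prove. The case $d=1$ is also trivial. On $U$, induction and subadditivity give
\[
e_{d+1}\le p^{-6}+\phi(\bar e_d)+P_{d+1}\phi(\Psi)+dp^{-6}\le\bar e_{d+1}+\Psi+(d+1)p^{-6}.
\]
Thus $e_d\le\bar e_d+Cp^{-4}$ wherever $\dist(u),\dist(u+m)\ge\rho_D+\epsilon p/2$. With Lemma \ref{lem:good}, this gives the estimate for $\theta_d$ at all such sites.

At these sites $Q_d=1-o(1)$, so the backward chain has the path probabilities of the free walk up to a factor $1+o(1)$. Started at a site as in the statement, it therefore survives and moves less than $\epsilon p/8$ with probability $1-o(1)$. On this event the bracket in \eqref{eq:unroll} is $(j/d)^3(1+o(1))$, and it always lies in $[0,1]$. The same holds for the neighbors of the site. This gives the estimate for $P_d\gamma_{d-1}$.
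\end{proof}

\begin{lemma}\label{lem:damp}
Let $N=\lfloor p^{2-\epsilon/10}\rfloor$, $N'=JN$ and $D>2N'+h$. Suppose that $k_d\ge N^{-3}$ on a set $U\subset V_m$ in the last $2N'$ layers. Suppose also that either $U=V_m$, or $D\le3D_c$ and $U$ contains all sites of $V_m$ within $\epsilon p/4$ of $u$. Then for every input, in each of the last $N'$ layers,
\[
e_d(u)\ge\frac1{8N^2},\qquad \alpha_d(u)\le1-\frac1{2\pi N}.
\]
\end{lemma}

\begin{proof}
Fix such a layer $d$ and put $d_0=d-N$. Define $w_0=1$ and $w_j=\one_U\cdot(k_{d_0+j}+P_{d_0+j}w_{j-1})\in[0,1]$. Let $c_j=\frac12jN^{-3}(1-1/N)^j$. We claim that $\eta_{d_0+j}\ge c_jw_j$ for $0\le j\le N$. This is trivial for $j=0$ and outside $U$. On $U$, induction gives
\[
e_{d_0+j}\ge(1-c_{j-1})k_{d_0+j}+c_{j-1}w_j\ge(\tfrac12N^{-3}+c_{j-1})w_j .
\]
The right side is at most $N^{-2}$, so \eqref{eq:phi} proves the claim.

Now $1-w_N(u)$ is at most the probability that the backward chain from $u$ visits $V_m\setminus U$ within $N$ steps. This is zero in the first case. In the second it is at most $4e^{-cp^2/N}/Q_d(u)=o(1)$, by \eqref{eq:tail} and Lemma \ref{lem:walk}(a). Hence $e_d(u)\ge\eta_d(u)\ge1/(8N^2)$. Finally, $\theta_d\ge\sqrt{2e_d}$.
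\end{proof}

Lemmas \ref{lem:good}--\ref{lem:damp} remain true if the state $(\Sigma_h,\Gamma_h)$ is replaced by a convex combination of the states of good inputs. Indeed, above layer $h$ the proofs use only pointwise upper and lower bounds on that state.

\subsection{Proof of Proposition \ref{prop:bulk} and Theorem \ref{thm:front}}

\begin{proof}
\textbf{Step 1: differentiation.} For a pixel $a$, extend $(\Sigma_h,\Gamma_h)$ affinely from $z_a\in\{\pm1\}$ to $z_a\in[-1,1]$, and run the recursion from layer $h$. For a pair $\{a,a'\}$ do this in both variables. No site in layer $h$ depends on both. Then
\begin{equation}\label{eq:fourier}
\hat H_m(S)=\E\big[\chi_{S\setminus\{a\}}\,\partial_aH_m\big]\quad(a\in S),\qquad \hat H_m(\{a,a'\})=\E\big[\partial_a\partial_{a'}H_m\big],
\end{equation}
where the extended variables are uniform on $[-1,1]$. We restrict these expectations to the event that $z$ is good for all sign choices of the extended variables. On this event the derivatives exist. Since $|H_m|\le Z_D$, the restriction costs a negligible multiple of $Z_D$. We omit this error below, where it is always harmless.

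Let $b_d=1+\kappa''(r_d)P_d\gamma_{d-1}/\alpha_d$. Differentiating \eqref{eq:rec} gives
\begin{equation}\label{eq:lin}
\binom{\partial_a\Sigma_d}{\partial_a\Gamma_d}=\alpha_d\begin{pmatrix}1&0\\ b_d&1\end{pmatrix}\binom{T\partial_a\Sigma_{d-1}}{T\partial_a\Gamma_{d-1}}.
\end{equation}
Along a path $\xi$ from layer $j\ge h$ to layer $d$, these matrices multiply to $A_{j,d}\left(\begin{smallmatrix}1&0\\ B_{j,d}&1\end{smallmatrix}\right)$, where $A_{j,d}=\prod_{i=j+1}^d\alpha_i(\xi_i)$ and $B_{j,d}=\sum_{i=j+1}^db_i(\xi_i)$. We have $\kappa''(\cos\theta)=1/(\pi\sin\theta)$ and $\kappa'''(\cos\theta)=\cos\theta/(\pi\sin^3\theta)$. By Lemma \ref{lem:good}, every path satisfies
\begin{equation}\label{eq:all}
A_{j,d}\le C(j/d)^3,\qquad |B_{j,d}|\le Cd^3,\qquad \kappa''(r_d)\le Cd,\qquad 0\le\kappa'''(r_d)\le Cd^3 .
\end{equation}
Put $c_*=1/(36\pi^2)$. On a path of regular sites, for $d\ge h^2$,
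\begin{equation}\label{eq:reg}
A_{j,d}\sim(j/d)^3,\quad B_{j,d}=c_*(d^3-j^3)+o(d^3),\quad \kappa''(r_d)\sim12c_*d,\quad \kappa'''(r_d)P_d\gamma_{d-1}\sim12c_*^2d^4 .
\end{equation}

The initial derivatives vanish at distance greater than $h$ from $a$. They satisfy $0\le\partial_a\Sigma_h\le1$, because $\kappa$ is increasing, and $|\partial_a\Gamma_h|\le h+1$. Put
\[
W_a=h^3\sum_u\partial_a\Sigma_h(u),\qquad w_a(u)=h^3\partial_a\Sigma_h(u)+h^{-3}\one_{\{|u-a|\le h\}} .
\]
Then $\sum_uw_a(u)=W_a+o(1)\le Ch^5$. These quantities depend only on the inputs within distance $2h$ of $a$. If $\dist(a),\dist(a+m)>3h$, they are the same functions for both paddings.

\medskip\noindent\textbf{Step 2: the constants.} Work on the torus. The Taylor coefficients of $\kappa$ and $\kappa'$ are nonnegative. So $\Sigma_d(u)$ and $\Gamma_d(u)$ are power series in $z$ with nonnegative coefficients. The Fourier coefficient at $S$ is then at least the Taylor coefficient of $\prod_{u\in S}z_u$. At $z=0$ we have $e_d=\bar e_{d+1}$, so $A_{k,d}\asymp d^{-3}$ and $B_{k,d}\asymp d^3$ for each fixed $k$.

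Let $S$ be a local pattern. The linear and quadratic coefficients of $\kappa$ are positive. Hence $\prod_{u\in S}z_u$ has a positive coefficient in some $\Sigma_k(v)$, with $k$ depending only on $S$. At $z=0$ we have $\partial H_0/\partial\Sigma_k(v)=A_{k,D}B_{k,D}\ge c$. This proves the first claim of Proposition \ref{prop:bulk}.

Let $W(d)$ be $d^3$ times the Fourier coefficient of $\sum_u\Sigma_d(u)$ at $\{a\}$. It does not depend on $p$ when $p>4d+1$, and $W(d)\ge c$ by the Taylor bound. Take $p=10d$ and $d\le d'\le2d$. The first row of \eqref{eq:lin}, the inequality $\partial_a\Sigma_d\ge0$ and Lemma \ref{lem:good} give
\[
W(d')=\big(1+O(d^{-1/2})\big)W(d)+O(d^{-1}).
\]
The errors are summable over dyadic $d$. So $W(d)$ converges to some $W_\infty\in(0,\infty)$, and $\E W_a=W(h)\to W_\infty$.

\medskip\noindent\textbf{Step 3: paths and forks.} By \eqref{eq:lin}, $\partial_aH_m$ is a sum over paths in $V_m$ from layer $h$ to layer $D$. A path starting at $u$ contributes $9^{h-D}$ times the weight
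\begin{equation}\label{eq:path}
A_{h,D}\big(B_{h,D}\,\partial_a\Sigma_h(u)+\partial_a\Gamma_h(u)\big).
\end{equation}
Since $D\ge h^3$, this weight is $O(w_a(u))$. On a regular path it equals $c_*h^3\partial_a\Sigma_h(u)+o(w_a(u))$.

Differentiating \eqref{eq:lin} again expresses $\partial_a\partial_{a'}H_m$ as a sum over \emph{forks}. A fork of level $d$ has two legs, which start in layer $h$ at sites $u$ near $a$ and $u'$ near $a'$ and end at a common site $v$ in layer $d$. A trunk continues from $v$ to layer $D$. Necessarily $d\ge|a-a'|/2\ge h^3$. On the first leg put
\[
\mathsf s=A_{h,d-1}\,\partial_a\Sigma_h(u),\qquad \mathsf g=A_{h,d-1}\big(B_{h,d-1}\,\partial_a\Sigma_h(u)+\partial_a\Gamma_h(u)\big),
\]
and define $\mathsf s',\mathsf g'$ on the second leg in the same way. The fork contributes its \emph{mass} $9^{-2(d-h)-(D-d)}/Q_d(v)$ times the weight
\begin{equation}\label{eq:fork}
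A_{d,D}\Big[\big((1+B_{d,D})\kappa''+\kappa'''P_d\gamma_{d-1}(v)\big)\mathsf s\mathsf s'+\kappa''(\mathsf s\mathsf g'+\mathsf s'\mathsf g)\Big].
\end{equation}
Here $A_{d,D}$ and $B_{d,D}$ belong to the trunk, and the derivatives of $\kappa$ are taken at $r_d(v)$. By \eqref{eq:all}, the weight is $O(d^{-2})w_a(u)w_{a'}(u')$. For a regular fork, insert \eqref{eq:reg} and use
\[
(d/D)^3\big[12(D^3-d^3)d^{-5}+12d^{-2}+24d^{-2}\big]=12\big(d^{-2}+2dD^{-3}\big).
\]
The weight of a regular fork is therefore
\begin{equation}\label{eq:regfork}
12c_*^2\big(d^{-2}+2dD^{-3}\big)\,h^6\,\partial_a\Sigma_h(u)\,\partial_{a'}\Sigma_h(u')+o(d^{-2})\,w_a(u)w_{a'}(u').
\end{equation}

Fix $u,u',d$. One of the legs has displacement at least $\ell/4$. Apply \eqref{eq:tail} to that leg and Lemma \ref{lem:walk}(b) to the other. The total mass of these forks is then at most $Ce^{-cL/d}/\min\{d,p^2\}$. Moreover,
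\begin{equation}\label{eq:env}
\sum_{d\le D}\frac{e^{-cL/d}}{d^2\min\{d,p^2\}}\le CM .
\end{equation}
The variables $W_a$ and $W_{a'}$ are independent. They are always $O(h^5)$, and away from the border their means are bounded. With \eqref{eq:fourier}, this proves Theorem \ref{thm:front}(a) for both kinds of pattern.

\medskip\noindent\textbf{Step 4: pairs on the torus.} If $D/L$ tends to $0$ or $\infty$, then $L^3M/D$ and $F(D/L)$ both tend to zero, so \eqref{eq:env} suffices. Suppose that $D/L\to t\in(0,\infty)$. Then $D=o(p^2)$ and all forks are regular. For $d\asymp L$, the local limit theorem shows that their total mass is
\[
T^{2(d-h)}(u,u')\sim\frac3{8\pi d}e^{-L/d}.
\]
By \eqref{eq:regfork} and dominated convergence,
\[
\mu_D\sim\frac{9c_*^2W_\infty^2}{2\pi}\sum_{d\le D}\big(d^{-3}+2D^{-3}\big)e^{-L/d}\sim\frac{9c_*^2W_\infty^2}{2\pi}\cdot\frac{D}{L^3}F(t).
\]
This completes the proof of Proposition \ref{prop:bulk}, with $c_0=6c_*^2W_\infty^2/\pi$.

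\medskip\noindent\textbf{Step 5: part (b).} Let $D\le3D_c$. Call a path or fork \emph{confined} if it stays within $\epsilon p/8$ of $a$. By \eqref{eq:tail}, the unconfined paths from a given $u$ have probability at most $Cp^{-c}$.

In an unconfined fork, one of the two paths formed by a leg and the trunk moves at least $\epsilon p/10$. Apply Lemma \ref{lem:walk}(b) to the other leg. For given $u,u',d$, unconfined forks thus have mass at most $Cp^{-c}/d$. Take the geometric mean with the bound of Step 3 and use \eqref{eq:env}. For either padding, the unconfined terms contribute at most $p^{-c}M$ to \eqref{eq:fourier}, after decreasing $c$.

Under the hypotheses of (b), the confined paths and forks are the same for both paddings, and so are the initial derivatives. They are regular in both cases, by Lemmas \ref{lem:good} and \ref{lem:inner}. Their masses agree up to a factor $1+o(1)$, and Step 3 gives the same leading term for their weights. Hence $\hat H_m(S)=\mu_D+o(M)$.

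\medskip\noindent\textbf{Step 6: part (c).} By symmetry, choose $a\in S$ with $\dist(a_1)\le\rho_D-\epsilon p$. Then $D\asymp p^2/\log p$ and $\rho_D\le p$. Let $U=\{u\in V_m:\dist(u_1)\le\rho_D-\epsilon p/2\}$. For $u\in U$, the sum in Lemma \ref{lem:walk}(d) contains at least $p^{1-\epsilon/4}$ indices with $\dist(i)\le(1-\epsilon/4)\rho_D$. In the last $2N'$ layers $d\sim D$, so Lemma \ref{lem:walk}(c) gives, for these indices,
\[
\zeta_{d-1}(i)\ge p^{-2-2(1-\epsilon/4)^2-o(1)}\ge p^{-4+\epsilon/2}.
\]
Hence $k_d\ge cp^{-6+\epsilon/2}\ge N^{-3}$ on $U$.

By Lemma \ref{lem:damp}, the weight \eqref{eq:path} or \eqref{eq:fork} of a confined term contains at least $N'-1$ factors $\alpha_i\le1-1/(2\pi N)$. Their product is negligible, and all other factors are polynomially bounded. The unconfined terms were bounded in Step 5.

\medskip\noindent\textbf{Step 7: part (d).} Apply Lemma \ref{lem:walk}(c) at $d=\lceil(2+\epsilon/2)D_c\rceil$. It gives $\min_i\zeta_d(i)\ge p^{-3+\epsilon/5}$ in this layer, and hence in all later ones. Let $m\ne0$. By Lemma \ref{lem:walk}(d) in a coordinate where $m$ is nonzero, $k_d\ge N^{-3}$ on all of $V_m$ in the last $2N'$ layers. By Lemma \ref{lem:damp}, $r_d\in[0,1-1/(8N^2)]$ in the last $N'$ layers, for every input. On this interval $\kappa'\le1-c/N$ and $\kappa''\le CN$. For two inputs, \eqref{eq:norm} then gives
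\begin{align*}
\|\eta_d-\eta_d'\|_\infty&\le(1-c/N)\|\eta_{d-1}-\eta_{d-1}'\|_\infty,\\
\|\gamma_d-\gamma_d'\|_\infty&\le(1-c/N)\|\gamma_{d-1}-\gamma_{d-1}'\|_\infty+CND\|\eta_{d-1}-\eta'_{d-1}\|_\infty .
\end{align*}
So $\|\gamma_D-\gamma_D'\|_\infty\le CDNN'e^{-cJ}$. Since $\sum_uQ_D(u)\le\sum_uq_D(u)$, the function $H_m/Z_D$ is constant up to a negligible error. Sum over the at most $4p^2$ offsets.
\end{proof}

\subsection{Proof of Theorem \ref{thm:risk}}

\begin{proof}
Split $K/Z_D$ into a constant, a part $K_{lo}$ with $1\le|S|\le J$, and a part $K_{hi}$ with $|S|>J$. Let $\lambda_S=\hat H_0(S)/Z_D$. These numbers are nonnegative and sum to one. Put $\tau=\sum_{|S|>J}\lambda_S$.

\medskip\noindent\textbf{Step 1: low degrees have little mass.} By Lemma \ref{lem:good}, $H_0(z)/Z_D=\frac14+O((h+\log D)/D)$ for good $z$. Averaging over uniform $z$ gives $\lambda_\emptyset$. Averaging over i.i.d.\ signs of mean $1-1/J$ gives $\sum_S\lambda_S(1-1/J)^{|S|}$. Subtracting, we find that, up to a negligible error,
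\begin{equation}\label{eq:low}
\sum_{1\le|S|\le J}\lambda_S\le C\,\frac{h+\log D}D=O(h^{-2}).
\end{equation}
In particular $\tau\to3/4$.

\medskip\noindent\textbf{Step 2: high degrees act as a ridge.} The function $H_m/Z_D$ is a power series in the variables $r_1(u)$, with nonnegative coefficients of sum at most one. Here $r_1(u)=\sum_sP_1(u,u+s)z_{u+s}$, with weights at most $1/4$ and of sum at most one. A monomial in these variables contributes to $K_{hi}$ only if it involves more than $J/9$ distinct sites. Among them we can select at least $J/675$ sites $u$ for which the sets $(u+\mathcal N)\cup(u+m+\mathcal N)$ are disjoint.

Expand the monomial by choosing a step $s$ in each factor. Each choice produces one character $\chi_S(z)$. Fix all steps except one at each selected site. The remaining steps are then determined by $S$. If $m\ne0$, they are also determined by $S\triangle(S+m)$, because the set $\{u+s,u+s+m\}$ determines $s$ when $p>4$. So each value of $S$, and each value of $S\triangle(S+m)$, receives total weight at most $4^{-J/675}$.

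By Parseval's identity, the offset $m$ term of $K_{hi}(x,y)$ has squared $L^2$ norm at most $4^{-J/675}$ for independent $x,y$. For $m\ne0$ the same holds when $y=x$. For $m=0$ and $y=x$ the term equals $\tau$. Thus $\E K_{hi}(x,y)^2$ and $\E\|K_{hi}(X,X)-\tau I\|_F^2$ are negligible.

With probability tending to one, therefore, $K(X,X)/Z_D\succeq\frac12I$, and $\hat f$ interpolates. Also $|K|/Z_D\le4p^2$ and $\E\|Y\|^2=n(1+\sigma^2)$. By the resolvent identity, $\hat f$ is within $o_P(1)$ in $L^2$ of the ridge predictor with kernel $K/Z_D-K_{hi}$ and penalty $\tau$.

\medskip\noindent\textbf{Step 3: moments of the low part.} A nonempty set is fixed by at most $|S|$ translations of the torus. By \eqref{eq:low}, the matrix of $K_{lo}$ therefore has trace $O(Jh^{-2})$ in all four architectures. The translates of a set of size at most $J$ can be divided into $J^2$ classes of pairwise disjoint sets. Within a class the characters are independent signs. Khintchine's inequality gives
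\[
\Big\|\sum_Sv_S\chi_S\Big\|_{L^{2r}}\le J\sqrt{2r}\,\|v\|
\]
for every vector $v$ supported on one block. Diagonalize each block, use the triangle inequality, and take $r=2J+1$. This yields $\|K_{lo}(x,x)\|_{L^r}\le CJ^4h^{-2}=O(\log^{-12}p)$.

\medskip\noindent\textbf{Step 4: concentration.} Let $\Theta$ and $\chi(x)$ be the restrictions of $\Theta_D/Z_D$ and of the feature vector to $|S|\le J$. Put
\[
\Pi=\Theta\Big(\Theta+\frac\tau nI\Big)^{-1},\qquad \varphi(x)=\Pi^{1/2}\chi(x),\qquad \hat\Pi=\frac1n\sum_i\varphi(x_i)\varphi(x_i)^T .
\]
The coefficient vector of the ridge predictor is
\[
\hat\beta=\Pi^{1/2}(I+\hat\Pi-\Pi)^{-1}\frac1n\sum_iY_i\varphi(x_i).
\]
We have $\|\varphi(x)\|^2\le1+\frac n\tau K_{lo}(x,x)$. So $\|\varphi\|^2/n$ has $L^r$ norm $\Delta=O(\log^{-12}p)$.

Hypercontractivity \cite[Chapter 9]{OD} states that $\|g\|_{L^q}\le(q-1)^{J/2}\|g\|_{L^2}$ for $q\ge2$ and $g$ of degree at most $J$. With $q=2+1/J$, H\"older's inequality gives
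\begin{equation}\label{eq:holder}
\E\big[g^2\|\varphi\|^2\big]\le3n\Delta\,\E g^2 .
\end{equation}
Taking $g=f$ and $g=1$ shows that $\frac1n\sum_iY_i\varphi(x_i)=\Pi^{1/2}\beta+o_P(1)$.

By \cite[Theorem I]{Tropp}, independent centered symmetric $k\times k$ matrices $G_i$ satisfy
\[
\E\Big\|\sum_iG_i\Big\|\le C\sqrt{\log2k}\,\Big\|\sum_i\E G_i^2\Big\|^{1/2}+C\log(2k)\Big(\E\max_i\|G_i\|^2\Big)^{1/2}.
\]
Take $G_i=(\varphi(x_i)\varphi(x_i)^T-\Pi)/n$, so that $\log k=O(\log^3p)$. By \eqref{eq:holder} with $g=v^T\varphi$, we have $\|\sum_i\E G_i^2\|\le3\Delta$. The last factor is $O(n^{1/r}\Delta+1/n)$, and $n^{1/r}=O(1)$. Hence $\|\hat\Pi-\Pi\|=o_P(1)$ and $\hat\beta=\Pi\beta+o_P(1)$. Finally $I-\Pi=(I+n\Theta/\tau)^{-1}$. Replacing $\tau$ by $3/4$ changes this matrix by $o(1)$ in operator norm.
\end{proof}

\subsection{Proof of Theorem \ref{thm:U}}

\begin{proof}
If $D<D_0$, no unit depends on both pixels of a pair. Then $\hat f$ is orthogonal to $f$, and $\Risk\ge1$. Let $D\ge D_0$. Write $\Theta^S$ for the block of the pair and $\Xi=\frac{4n}{3Z_D}\Theta^S$. By Theorem \ref{thm:risk}, we must compute $\|(I+\Xi)^{-1}\beta\|^2$.

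With circular padding, $Z_D=(D+1)p^2$, and $\Theta^S$ is $\mu_D\one\one^T$ or $\mu_DI$. The vector $\beta$ is within $o(1)$ of $\one/p$. The formula follows from Proposition \ref{prop:bulk}.

Next consider zero padding and $D\le3D_c$. Then $Z_D\sim Dp^2$. Let $\mathcal I$ be the set of translates with $\dist\ge\rho_D$, so that $|\mathcal I|=(\omega_D+o(1))p^2$. For pooling, parts (b) and (c) of Theorem \ref{thm:front} cover all but a fraction $O(\epsilon)$ of the entries of $\Theta^S$. By part (a), the other entries are $O(M)$, apart from a fraction $O(h/p)$ that are $O(h^{10}M)$. Since $\epsilon$ is arbitrary,
\begin{equation}\label{eq:frob}
\big\|\Theta^S-\mu_D\one_{\mathcal I}\one_{\mathcal I}^T\big\|_F=o(Mp^2).
\end{equation}
As $nM/D\le\bar n=O(1)$, the matrix $\Xi$ is within $o(1)$ in operator norm of $c_0\bar nF(D/L)\,p^{-2}\one_{\mathcal I}\one_{\mathcal I}^T$. This matrix has eigenvalue $c_0\bar n\omega_DF(D/L)+o(1)$ in the direction $\one_{\mathcal I}$. The component of $\beta$ in that direction has squared norm $\omega_D+o(1)$. This gives the formula. For flattening, the case $m=0$ of Theorem \ref{thm:front}(b) shows that all but a fraction $o(1)$ of the diagonal entries of $\Xi$ equal $c_0\bar nF(D/L)+o(1)$.

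Finally consider zero padding and $D\ge3D_c$. For both readouts $\Risk^*=1+o(1)$. For every vector $v$,
\begin{equation}\label{eq:quad}
\|v-(I+\Xi)^{-1}v\|^2\le v^T\Xi v .
\end{equation}
So it suffices to show that $\beta^T\Xi\beta\to0$. By Theorem \ref{thm:front}(d), only the diagonal matters.

We sum the fork expansion with $m=0$ over all translates of the pair. At level $d$, bound one leg by Lemma \ref{lem:walk}(b), and sum the other leg over the translates. The contribution is at most
\[
\frac{Ch^{10}}{d^2\min\{d,p^2\}}\sum_vq_{d-h}(v)q_{D-d}(v)=\frac{Ch^{10}}{d^2\min\{d,p^2\}}\sum_vq_{D-h}(v).
\]
For $j\le p^2/25$, Lemma \ref{lem:walk}(a) gives $q_j\ge c/j$ on $V$, and hence $q_{D-j}\le Cj\,q_D$. At levels $d\le L/h$, one leg has probability at most $e^{-ch}$ by \eqref{eq:tail}. By the bounds just stated with $j=d$, these levels contribute a negligible multiple of $Z_D$. With $j=h$, the other levels contribute at most $Ch^{13}L^{-2}Z_D/D$. Therefore
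\[
\beta^T\Xi\beta\le\frac{Cnh^{13}}{p^2L^2D}+o(1).
\]
For pooling the first term is $O(h^{13}L/(p^2D))$. For flattening it is $O(h^{13}L/D)$, with $L\le p^{1.8}$. Both tend to zero.
\end{proof}

\subsection{Proof of Proposition \ref{prop:U}}

\begin{proof}
With $y=1/t$, a change of variables gives $F(t)=y^3\int_1^\infty(v+2v^{-2})e^{-yv}\,dv$. So $F$ tends to zero at both ends of $(0,\infty)$. Let $v$ have density proportional to the integrand, and put $\Phi(y)=\E[yv]$. Then
\[
\frac{d\log F}{d\log t}=\Phi(y)-3,\qquad y\Phi'(y)=\Phi(y)-\operatorname{Var}(yv).
\]
The variable $G=y(v-1)$ has density proportional to $\big(1+x/y+2(1+x/y)^{-2}\big)e^{-x}$ on $x\ge0$. Since $(1+x/y)^{-2}=\int_0^\infty se^{-s(1+x/y)}ds$, this is a mixture of the Gamma$(2)$ law and exponential laws with mean at most one. Each component satisfies $\E G\le2$ and $\E(G-\frac32)^2\le\frac94$. Hence $y\le\Phi(y)\le y+2$, and $\Phi'(y)>0$ wherever $\Phi(y)\ge3$. It follows that $\Phi(1/t)-3$ strictly decreases from $+\infty$ to $0$ on some interval $(0,t_0]$ and is negative afterwards. This proves the claim on $F$, and (a).

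For (b), let $D<D_c$ and put
\[
x=c_0\bar n\,\omega_DF(D/L),\qquad k=-\frac{d\log\omega_D}{d\log D}=\frac{\sqrt{D/D_c}}{1-\sqrt{D/D_c}},\qquad g=\frac{d\log x}{d\log D}=\Phi(L/D)-3-k .
\]
From $1-\Risk^*=\omega_D\big(1-(1+x)^{-2}\big)$ we obtain
\[
\frac{d\log(1-\Risk^*)}{d\log D}=\frac{2g}{(1+x)(2+x)}-k .
\]
The function $k$ strictly increases from $0$ to $\infty$. So $g$ strictly decreases from $+\infty$ to $0$ on an interval $(0,D_1]$ with $D_1<\min\{t_0L,D_c\}$, and it is negative afterwards. On $(0,D_1]$ the function $x$ increases. There the displayed derivative strictly decreases from $+\infty$ to a negative value. On $(D_1,D_c)$ it is negative. It therefore changes sign exactly once.
\end{proof}

\subsection{Proof of Theorem \ref{thm:local}}

\begin{proof}
The blocks of different patterns are orthogonal, so by Theorem \ref{thm:risk} we may treat one pattern. Keep the notation $\Theta^S,\Xi,\mathcal I$. With circular padding, the nonzero eigenvalue of $\Xi$ is $4n\mu_D/(3(D+1))\ge cn/D$ by Proposition \ref{prop:bulk}. This proves (a).

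Consider zero padding and $D\ge3D_c$. Theorem \ref{thm:front}(d) and \eqref{eq:low} give
\[
\beta^T\Xi\beta\le\frac{Cn(h+\log D)}{p^2D}+o(1)=o(1).
\]
By \eqref{eq:quad}, the risk tends to one.

Now let $D\le3D_c$. Equation \eqref{eq:frob} holds with $M=1$ by the same argument. Put $s=4n\mu_D/(3D)$, which tends to infinity. Since $\mu_D\ge c$, we have $\Xi\one_{\mathcal I}=s\omega_D\one_{\mathcal I}+o(sp)$ in Euclidean norm. Hence
\[
\|(I+\Xi)^{-1}\one_{\mathcal I}\|=o(p)
\]
along any subsequence on which $\omega_D$ stays away from zero. If $\omega_D\to0$, the same bound is trivial. The remaining part of $\beta$ has squared norm $1-\omega_D+o(1)$. This proves (b).

For (c), fix $\epsilon'\in(0,1)$ and let $\mathcal B$ be the set of translates with $\dist\le\rho_D-\epsilon'p$. If $\mathcal B$ is nonempty, then $D\asymp D_c$ and $n/D=p^{o(1)}$. Parts (a) and (c) of Theorem \ref{thm:front} give $\one_{\mathcal B}^T\Theta^S\one_{\mathcal B}\le p^{4-c}$, so $\one_{\mathcal B}^T\Xi\one_{\mathcal B}=o(p^2)$. By \eqref{eq:quad}, $(I+\Xi)^{-1}\one_{\mathcal B}=\one_{\mathcal B}+o(p)$. Only $O(\epsilon'p^2)$ translates lie outside $\mathcal I\cup\mathcal B$. Thus $\Risk=1-\omega_D+O(\sqrt{\epsilon'})+o_P(1)$, and $\epsilon'$ is arbitrary.
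\end{proof}

\end{document}
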